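# Estimating smooth transport maps is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sums-of-squares estimate smooth optimal transport maps at rates whose exponents do not depend on the dimension $d$, but with constants that may be exponential in $d$. We show that a superpolynomial dependence on $d$ belongs to the problem itself. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm estimates the map, or the squared Wasserstein distance, to a fixed accuracy per coordinate. This holds even when the Brenier potential is a polynomial on the cube with bounded degree, coefficients and condition number. On the same class, $O(\log d)$ samples suffice. The proof embeds a locally testable code in the gradient of a strongly convex polynomial, in such a way that both marginals can be sampled without knowing the polynomial.

## 1 Introduction

Optimal transport (OT) matches two probability distributions at the least cost. In many applications the distributions are observed through unpaired samples in high dimension, and one wants the map that realizes the matching. The plug-in estimator needs exponentially many samples for this task, and smoothness is the usual remedy.

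Smooth maps can be estimated at fast rates (Hütter and Rigollet, 2021; Manole et al., 2021), but the estimators in those works are costly to compute. Vacher et al. (2021) replaced the dual constraint of OT by a kernel sum-of-squares identity, and obtained an algorithm for the distance with dimension-free exponents. Muzellec et al. (2021) showed that the same approach estimates the map at a nearly minimax rate. Both works warn that their constants may be exponential in $d$, which leaves open whether smoothness makes high-dimensional OT tractable. The statistical side of this question is well understood, since potentials in a parametric family or a kernel ball can be learned from few samples (Divol et al., 2022). On the computational side, convex relaxations continue to be developed (Mula and Nouy, 2022; Khoo and Tang, 2025).

Existing hardness results do not answer the question. The #P-hardness theorem of Taşkesen et al. (2021) concerns very high precision and nonsmooth potentials. Niles-Weed and Rigollet (2019) prove a statistical query lower bound for the spiked transport model, and Divol et al. (2022) reduce continuous learning with errors to the estimation of spiked potentials. In both cases the difficulty is to find a hidden direction, and the model is not convex. Neither argument applies when the potential lies in a known linear space of polynomial dimension. There the semi-dual problem is convex, and with paired samples the task would be linear regression.

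**Contributions.** We obtain two results.

1. **Smooth OT is NP-hard.** There are absolute constants $D,\kappa,\varepsilon$ such that estimating the map to squared error $\varepsilon d$, or the squared distance to error $\varepsilon d$, is NP-hard under randomized reductions, for polynomial potentials of degree $D$ and condition number $\kappa$ (Theorem 4). The estimator is arbitrary and need not return the gradient of a convex function. In the hard instances, both dual potentials can be chosen with Sobolev norms $O(d)$ at every order, as for the identity map.
2. **The obstruction is computational.** On the same class, $O(\log d)$ samples give any fixed accuracy in time $2^{O(d)}$. For cubic potentials, polynomial time suffices (Theorem 9).

## 2 Notations and background

Let $\kappa\ge1$, $X=[-1,1]^d$ and $Y=[-\kappa,\kappa]^d$. For $\mu$ on $X$ and $\nu$ on $Y$, we use the Brenier formulation
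$$\mathrm{OT}(\mu,\nu)=\inf\Big\{\int f\,d\mu+\int g\,d\nu\ :\ f(x)+g(y)\ge x\cdot y\ \text{ on }X\times Y\Big\},\tag{1}$$
and $W_2^2(\mu,\nu)=\frac12\int\|\cdot\|_2^2\,d(\mu+\nu)-\mathrm{OT}(\mu,\nu)$. We write $\|f\|_{\rm c}$ for the sum of the absolute values of the coefficients of a polynomial $f$.

**Assumption 1 (polynomial potentials).** We have $\nu=(\nabla f_*)_\#\mu$ for a polynomial $f_*$ with $f_*(0)=0$ such that

a) $f_*$ has degree at most $D$, and $\|\partial_if_*\|_{\rm c}\le\kappa$ for all $i$;

b) $\kappa^{-1}I\preceq\nabla^2f_*\preceq\kappa I$ on $X$.

Then $T=\nabla f_*$ is the optimal map and $\mathrm{OT}(\mu,\nu)=\int x\cdot T\,d\mu$. Moreover $\sum_\alpha\sup_X|\partial^\alpha f_*|=O(d)$. Hence every Sobolev norm of $f_*$, taken for the normalized Lebesgue measure, is $O(d)$.

**Weighted coordinates.** A *weighted set* is a finite set $I$ with positive weights $w_i$ of bounded sum. We write $\int t=\sum_iw_it_i$, $\langle t,t'\rangle=\int tt'$ and $\|t\|^2=\int t^2$. The restriction of the norm to $A\subseteq I$ is $\|t\|_A$. Products and absolute values of vectors are entrywise, and gradients refer to $\langle\cdot,\cdot\rangle$.

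Dots denote derivatives along a line with direction $\dot x$. Unless stated otherwise, inequalities between them hold at all points of $[-1,1]^I$ and in all directions. Constants never depend on the number of coordinates.

A polynomial is *bounded* if its degree is $O(1)$ and each entry of its gradient has $\|\cdot\|_{\rm c}=O(1)$. A *bounded circuit* computes a scalar through $O(1)$ operations on vectors indexed by weighted sets. Each operation is one of the following:

- an affine map with bounded offset, whose linear part is bounded on $L^1$ and $L^\infty$;
- an entrywise product;
- the entrywise application of a fixed $C^2$ function, called a *gate*.

**Lemma 1.** *Let $\Phi$ be computed by a bounded circuit. Then $\|\nabla\Phi\|_\infty=O(1)$ and $|\ddot\Phi|=O(\|\dot x\|^2)$. Suppose that, on a set $\mathcal Z$, the argument of each gate either takes a single value or takes values in a fixed finite set. Then for each constant $\eta>0$ there is a bounded polynomial with the same gradient as $\Phi$ on $\mathcal Z$, whose second derivative is within $\eta\|\dot x\|^2$ of $\ddot\Phi$.*

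The proof is in Appendix A.1.

**Codes.** A *code* is a subgroup $\mathcal D\subseteq\{\pm1\}^I$, which we identify with a subspace of $\mathbb F_2^I$. It is *testable* if there is a weighted set $\mathcal E$ of triples $(i,j,l)$, called checks, with three properties:

- each marginal of $\mathcal E$ is at most a constant times the weights of $I$;
- all codewords satisfy $z_iz_jz_l=1$;
- a sign vector violating checks of total weight $\epsilon$ is at squared distance $O(\epsilon)$ from $\mathcal D$.

Rounding $m\in[-1,1]^I$ to its signs then gives
$$\mathrm{dist}(m,\mathcal D)^2\le Cp(m),\qquad p(m):=\int_I(1-m^2)^2+\int_{\mathcal E}(1-m_im_jm_l)^2.\tag{2}$$

We use four classical facts.

**Theorem 2.**

a) *(Valiant and Vazirani, 1986.) SAT reduces in randomized polynomial time to instances with at most one solution. With one unknown per logical gate, these become systems of quadratic equations over $\mathbb F_2$ with at most one solution.*

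b) *(Alon et al., 1992.) For fixed $\epsilon>0$, one can construct in polynomial time a multiset in $\mathbb F_2^l$, of cardinality a power of two, on which each nontrivial character has mean in $[-\epsilon,\epsilon]$. In particular there are explicit binary linear codes of relative distance at least $1/4$, whose length is a polynomially large power of two.*

c) *(Blum et al., 1993.) If $\psi:\mathbb F_2^l\to\{\pm1\}$ violates $\psi(b)\psi(b')=\psi(b+b')$ for a fraction $\epsilon$ of the pairs, then it differs from a character on a fraction $O(\epsilon)$ of the points.*

d) *(Arora et al., 1998; Friedl and Sudan, 1995.) There are absolute $C_1,\epsilon_1>0$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge C_1t^3$, and let $F:\mathbb F^l\to\mathbb F$. Suppose the restriction of $F$ to a random line is at expected relative distance $\epsilon\le\epsilon_1$ from the polynomials of degree at most $t$. Then $F$ is within $O(\epsilon)$ of a polynomial of total degree at most $t$.*

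Part d) extends to $F$ with values in $\mathbb F^J$, uniformly in $J$. Indeed, apply it to each $\theta\cdot F$. For small $\epsilon$, uniqueness of the nearby polynomial makes it linear in $\theta$, and averaging over $\theta$ gives the claim.

## 3 Hardness of smooth transport

Let $\mathcal C$ be a code, and let $s$ maximize a linear form $\langle c,\cdot\rangle$ on $\mathcal C$. For $z$ uniform on $\mathcal C$, the laws of $z$ and $cz$ are easy to sample. An optimal map between them is $z\mapsto csz$, which reveals $s$. However, this map is the gradient of an indefinite quadratic form. We need to replace that form by a strongly convex polynomial, while keeping both laws independent of $s$.

To this end we attach to a codeword $m$ a *selector* $(u,v)$, indexed by $I\times I$ with the product weights:
$$(u_{ij},v_{ij})=\sigma_{ij}\Big(\frac{1+m_j}2,\frac{1-m_j}2\Big),\qquad\sigma_{ij}\in\{\pm1\}.\tag{3}$$
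The products $u_{ij}v_{ij}$ vanish at these points. Between such points, they will indicate a codeword at which the quadratic form can be linearized. The idea is adapted from garbled circuits, where holding both labels of a wire reveals a global secret (Kolesnikov and Schneider, 2008).

**Lemma 3.** *Let $I$ have total weight one, let $\mathcal D\subseteq\{\pm1\}^I$ be testable, let $A\subseteq I$, and let $\alpha,\gamma\in(0,1]$ be constants. Assume that*

i) *$a\in[-2,2]^I$ vanishes outside $A$, and $\langle a,1-z\rangle\ge\gamma$ for all $z\in\mathcal D\setminus\{1\}$;*

ii) *a bounded circuit without gates computes a function $U$ that vanishes on $\mathcal D$ together with its gradient, and $\ddot U\ge\|\dot m\|_A^2-\alpha\|\dot m\|^2$ at the points of the cube within some constant distance of $\mathcal D$.*

*Then for each $s\in\{\pm1\}^I$ there is a bounded polynomial $\Phi_0(m,u,v)$ such that*
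$$\ddot\Phi_0\ge\lambda'(\|\dot u\|^2+\|\dot v\|^2)-C_0\alpha\|\dot m\|^2,$$
*and such that, for $m\in\mathcal D$ and $(u,v)$ as in (3), $\nabla\Phi_0=(am,u',v')$ with*
$$(u'_{ij},v'_{ij})=M'\,(u_{ij}+s_im_iv_{ij})\,(1,s_im_i).\tag{4}$$
*The constant $C_0$ is absolute. The other constants, including the positive dyadic numbers $M'$ and $\lambda'$, depend only on the constants in the hypotheses.*

The proof is in Appendix A.2. If the $\sigma_{ij}$ are independent uniform signs, so are the $u_{ij}+s_im_iv_{ij}$. Hence **the law of $(u',v')$ depends only on the product $sm$**. Multiplying all weights and functions by one constant preserves gradients and Hessian bounds, so the lemma applies to any constant total weight.

**Theorem 4.** *There are absolute constants $D,\kappa,\varepsilon>0$ with the following property. Suppose a randomized algorithm with nondecreasing running time $t(d)$ receives independent samples from $\mu$ and from $\nu$. Suppose that, on all pairs satisfying Assumption 1, it solves one of these tasks with probability at least $2/3$:*

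a) *return $W_2^2(\mu,\nu)$ up to an error $\varepsilon d$;*

b) *return a circuit computing a map $\hat T$ with $\|\hat T-T\|^2_{L^2(\mu)}\le\varepsilon d$.*

*Then SAT instances of length $L$ can be decided in randomized time $(L\,t(L^{O(1)}))^{O(1)}$. In particular, $t$ is not polynomial unless $\mathrm{NP}=\mathrm{RP}$.*

*This remains true if the algorithm only has to succeed when (1) has an optimal pair $(f_*,g_*)$ in which $g_*$ is also a polynomial, of degree $O(1)$ and with $\|g_*\|_{\rm c}=O(d)$.*

**Proof.** The argument has four steps.

1. We encode SAT by a linear form with an isolated maximizer on a code.
2. We add coordinates so that the matching defined by this maximizer is the gradient of a strongly convex polynomial.
3. We read the answer from the transport cost.
4. We construct the second potential.

**An isolated maximizer.** We use the rank argument of Austrin and Khot (2014). Take a quadratic system in $\xi_1,\dots,\xi_l\in\mathbb F_2$ with at most one solution. Consider the symmetric matrices $Z=(Z_{ij})_{0\le i,j\le l}$ with $Z_{ii}=Z_{0i}$ that satisfy the system after $1,\xi_i,\xi_i\xi_j$ are replaced by $Z_{00},Z_{0i},Z_{ij}$. They form a linear space. Its elements of rank one are exactly the matrices $\xi\xi^\top$ where $\xi_0=1$ and $(\xi_1,\dots,\xi_l)$ is a solution.

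Let $\mathcal B\subseteq\mathbb F_2^{l+1}$ be given by Theorem 2 b) with $\epsilon=1/128$. The mean of $(-1)^{b^\top Zb'}$ over $b,b'\in\mathcal B$ is within $\epsilon$ of $\Pr(Zb'=0)$. This probability is within $\epsilon$ of $2^{-\operatorname{rank}Z}$.

Encode $Z$ by these $|\mathcal B|^2$ signs, followed by $|\mathcal B|^2$ copies of $(-1)^{Z_{00}}$. This gives a code $\mathcal C$ of length $N=2|\mathcal B|^2$, with weights $1/N$. Let $c=1$ on the first half and $c=-5/16$ on the second. Then $\langle c,z\rangle$ is

- equal to $11/32$ for $Z=0$;
- at least $13/32-\epsilon$ for the matrix of rank one, if it exists;
- at most $9/32+\epsilon$ for all other matrices.

So the maximizer $s$ beats every other codeword by at least $1/32$, whether or not the system is solvable. Its value is $11/32$ if there is no solution, and at least $12/32$ otherwise.

**Lifting the code.** Call $a\in[-1,1]^N$ *$\gamma$-stable* if $\langle a,1-z\rangle\ge\gamma$ for all $z\in\mathcal C\setminus\{1\}$. A *$\gamma$-lift* of $\mathcal C$ consists of

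- weighted sets $B$ and $G$;
- a homomorphism $\pi:\mathcal C\to\{\pm1\}^B$ whose graph is testable;
- laws $\mu_z$ on $[-1,1]^G$ and $\nu_z$ on $\mathbb R^G$, for each $z\in\mathcal C$.

We require that, for every $s\in\mathcal C$ and every $\gamma$-stable $a$, some bounded polynomial $\Phi$ in the coordinates $[N]\sqcup B\sqcup G$ satisfies $\ddot\Phi\ge\lambda\|\dot x\|^2$ and, for $z\in\mathcal C$ and $g\sim\mu_z$,
$$\nabla\Phi(z,\pi(z),g)=(az,0,g'),\qquad g'\sim\nu_{sz},\qquad\langle g,g'\rangle=c_0.\tag{5}$$
Here $\lambda>0$ and $c_0$ are constants. The lift itself does not depend on $a$ or $s$. Its *size* is a common denominator of its weights.

**Proposition 5.** *Fix a dyadic $\gamma\in(0,1]$. Every code whose length $N\ge4$ is a power of two has a $\gamma$-lift of size $N^{O(1)}$, whose constants depend only on $\gamma$. Given generators of the code, one can compute the weights, evaluate $\pi$, and sample $\mu_z$ and $\nu_z$ in polynomial time.*

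The proof is in Appendix A.3. It applies Lemma 3 at three scales.

**Reading the answer.** Take a $1/32$-lift of our code, and let $z,w$ be uniform on $\mathcal C$. Let $\mu$ be the law of $(z,\pi(z),g)$ with $g\sim\mu_z$. Let $\nu$ be the law of $(cw,0,g')$ with $g'\sim\nu_w$. Both can be sampled in polynomial time. The vector $a=cs$ is $1/32$-stable, so (5) gives $\nu=(\nabla\Phi)_\#\mu$.

To remove the weights, let $N_*$ be the size of the lift and replace coordinate $i$ by $N_*w_i$ equal copies. The resulting dimension is $d=\Theta(N_*)$. For $x\in\mathbb R^d$, let $\bar x$ be obtained by averaging over each group of copies, and put
$$f_*(x)=N_*\big(\Phi(\bar x)-\Phi(0)\big)+\tfrac12\|x-\bar x\|_2^2 .$$
Its Euclidean gradient is $\nabla\Phi(\bar x)+x-\bar x$. Assumption 1 therefore holds with absolute constants, and
$$\mathrm{OT}(\mu,\nu)=N_*(\langle c,s\rangle+c_0).$$
An estimate of this number within less than $N_*/64$ decides the system.

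In case a), we obtain such an estimate by also estimating the second moments from samples. In case b), we clip $\hat T$ to $Y$ and estimate $\int x\cdot\hat T\,d\mu$ from samples. By Cauchy–Schwarz this integral is within $\sqrt\varepsilon\,d$ of $\mathrm{OT}(\mu,\nu)$. A small absolute $\varepsilon$ suffices in both cases.

**The second potential.** In the lift of Appendix A.3, $G$ is a union of selectors, and one of them is attached to the whole word $(z,\pi(z))$. Their images have the form (4), with at most three constant amplitudes $M'$.

For each amplitude, choose an odd polynomial $\chi:[-\kappa,\kappa]\to[-1,1]$ with $\chi(M')=1$. A multiple of $t\big(1-t^2/((2k+1)M'^2)\big)^k$ works for large $k$. The formulas
$$m_i=s_i\chi(u'_{ii})\chi(v'_{ii}),\qquad u_{ij}=\chi(u'_{ij})\frac{1+m_j}2,\qquad v_{ij}=\chi(v'_{ij})\frac{1-m_j}2$$
invert (4). They define a polynomial map $S:Y\to X$ with $S(T(x))=x$ on the support of $\mu$. Its entries have bounded degree and bounded $\|\cdot\|_{\rm c}$. Put
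$$g_*(y)=y\cdot S(y)-f_*(S(y))+\tfrac\kappa2\|y-\nabla f_*(S(y))\|_2^2 .$$
Strong convexity of $f_*$ at $S(y)$ gives $f_*(x)+g_*(y)\ge x\cdot y$ on $X\times Y$. Equality holds when $x$ is in the support of $\mu$ and $y=T(x)$. So the pair is optimal, and $g_*$ has the stated bounds. ∎

**Discussion and remarks.**

**Remark 6.** If SAT has no randomized algorithm with running time $2^{L^{c}}$ for some $c>0$, then both tasks require time $2^{d^{c'}}$ for some $c'>0$. The recent refutation of the exponential time hypothesis (see Mazor and Pass, 2026) does not affect this assumption, which is a weak randomized form of the satisfiability hypothesis discussed by MIT Hardness Group et al. (2026).

**Remark 7.** The constants of Muzellec et al. (2021) involve the Sobolev norms of both potentials, the trace of a sum-of-squares operator, and properties of the domains and densities. By Theorem 4, unless $\mathrm{NP}=\mathrm{RP}$, no method has a cost polynomial in the dimension, the inverse accuracy, the condition number and those two norms alone.

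**Remark 8.** The hard measures are finitely supported on dyadic points. For algorithms that read rounded samples, the first part of the theorem also holds when $\mu$ must have a $C^\infty$ density bounded away from zero. It suffices to smooth $\mu$ below the working precision, mix in a tiny multiple of the uniform law, and push forward by the same $T$. The density bounds are then not polynomial, and $T(X)$ need not be convex. In particular, we claim nothing for log-concave marginals. We have not optimized $D$, $\kappa$ or $c'$.

## 4 Algorithms

We now show that the class in Theorem 4 is statistically easy, and that it is computationally easy in low degree.

**Theorem 9.** *Fix $D$ and $\kappa$, and let $d\ge2$. Under Assumption 1, given $n$ samples from each measure:*

a) *there is an estimator computable in $2^{O(d)}n^{O(1)}$ operations with $\mathbb E\|\hat T-T\|^2_{L^2(\mu)}\le Cd\sqrt{\log d/n}$;*

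b) *if $D\le3$, there is an estimator computable in $(dn)^{O(1)}$ operations with $\mathbb E\|\hat T-T\|^2_{L^2(\mu)}\le Cd^2\sqrt{\log d/n}$.*

The proof is in Appendix B. By a), and by the passage from the map to the distance used above, both tasks of Theorem 4 can be solved with $O(\log d)$ samples.

Deciding whether a cubic is convex on a box is NP-hard (Ahmadi and Hall, 2020). Part b) therefore shows that hardness of the convexity constraint does not by itself make estimation hard.

## A Additional proofs

### A.1 Proof of Lemma 1

For a vector $y(x)$ computed by the circuit, let $\|y\|_*$ be the supremum of $\|y\|_\infty+\|\dot y\|+\int|\ddot y|$ over the cube and over $\|\dot x\|\le1$. The linear maps are bounded on $L^2$ by interpolation, hence bounded for $\|\cdot\|_*$. The Leibniz rule gives $\|yy'\|_*\le2\|y\|_*\|y'\|_*$.

For a gate $g$, the derivatives of $g(y)$ are $g'(y)\dot y$ and $g''(y)\dot y^2+g'(y)\ddot y$. So $g(y)$ is bounded in $\|\cdot\|_*$. It also changes uniformly little when $y$ changes little in $\|\cdot\|_*$ and $g$ changes little in $C^2$ on a bounded interval. The same induction gives $\int|\dot y|=O(\int|\dot x|)$, which bounds $\|\nabla\Phi\|_\infty$.

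Replace each gate by a polynomial that is $C^2$-close to it and has the same value and derivative at its arguments on $\mathcal Z$. Weierstrass approximation followed by a Hermite correction does this with bounded degree and coefficients. The gradient on $\mathcal Z$ is unchanged, and the Hessian changes arbitrarily little.

Finally, replace all coefficients of the new circuit by their absolute values. This is again a bounded circuit. Its gradient at $x=1$ dominates the norms $\|\cdot\|_{\rm c}$ of the entries of the gradient, so the polynomial is bounded. ∎

### A.2 Proof of Lemma 3

Fix a smooth nondecreasing $\beta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $Q(t)=\frac12\int at^2$, so that $|Q(t)|\le\|t\|_A^2$. By scaling, there is an absolute $\Lambda\ge2$ such that for all $\rho>0$,
$$Q_\rho(t):=\big(1-\beta(\|t\|_A^2/\rho^2)\big)Q(t)\quad\text{satisfies}\quad|\ddot Q_\rho|\le\Lambda\|\dot t\|_A^2 .$$

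**Curvature near the code.** By (2), the Hessian bound in ii) holds on $\{p\le p_0\}$ for a constant $p_0>0$. Also $|U|\le Cp$, $|\dot U|+|\dot p|\le C\sqrt p\,\|\dot m\|$ and $|\ddot p|\le C\|\dot m\|^2$.

Let $\zeta(t)=1-\beta(2+\eta\log(t/p_0))$. It equals $1$ near zero, vanishes for $t\ge p_0$, and satisfies $|t\zeta'|+|t^2\zeta''|=O(\eta)$. Put $V=\Lambda\zeta(p)U$. The terms of $\ddot V$ containing a derivative of $\zeta$ are $O(\eta)\|\dot m\|^2$. For small $\eta$ and some constant $p_1>0$, we get
$$\ddot V\ge\Lambda\|\dot m\|_A^2\,\mathbf 1_{p(m)\le p_1}-(\Lambda+1)\alpha\|\dot m\|^2,\qquad\nabla V=0\text{ on }\mathcal D.\tag{6}$$

**The construction.** We choose positive dyadic constants
$$\rho,\quad\tau,\quad\delta,\quad\theta_1^{-1},\quad M^{-1},\quad L^{-1},\quad\theta_0$$
in this order, each a sufficiently small power of two in terms of the preceding ones. Define
$$n_i=\int_j(u_{ij}^2+v_{ij}^2),\qquad b_i=2s_i\int_ju_{ij}v_{ij},\qquad h=Mb+\alpha m,$$
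$$\omega=1-\|m\|^2,\qquad\theta=\theta_0+\theta_1\beta(\omega/\delta),\qquad r=\tanh(h/\theta).$$
Let $\mathrm{Ent}(t)\in[0,\log2]$ be the entropy of a random sign with mean $t$. Put
$$\begin{aligned}G&=\int\big[M(n-1)-\alpha+\theta\log(2\cosh(h/\theta))\big]\\&=\max_{r'\in[-1,1]^I}\int\big[M(n+r'b-1)+\alpha(r'm-1)+\theta\,\mathrm{Ent}(r')\big].\end{aligned}\tag{7}$$
The maximum is attained at $r'=r$. Next let
$$\Xi(m,r)=\beta(\|m-r\|_A^2/\rho^2)\,Q(m-r)+10\beta(p(r)/\tau),$$
$$F=G+Q(m)-Q(1)-\Xi(m,r).$$

We also use a convex $C^2$ penalty $P=P_1+P_2$. Its first part enforces the parity polytopes of Feldman et al. (2005):
$$P_1=\int_{\mathcal E}\ \sum_{o\in\{\pm1\}^3,\ o_1o_2o_3=-1}(o_1m_i+o_2m_j+o_3m_l-1)_+^3,$$
$$P_2=\iint\sum_\pm\Big[\Big(\pm u_{ij}-\frac{1+m_j}2\Big)_+^3+\Big(\pm v_{ij}-\frac{1-m_j}2\Big)_+^3\Big].$$
Let $\phi$ be smooth and convex, with $\phi'=0$ on $(-\infty,-2\delta]$ and $\phi'=1$ on $[-\delta,\infty)$. Set
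$$H=LP+\phi(F-LP).$$
Then $\ddot H\ge\phi'(F-LP)\,\ddot F$. So we only need a lower bound on $\ddot F$ in
$$\Omega=\{F-LP>-2\delta\}.$$
Since $F$ is bounded above independently of $L$ and $\theta_0$, the choice of $L$ makes $P$ as small as we wish on $\Omega$. The next three paragraphs concern points of $\Omega$.

**The entropy term is small.** Clipping $|u_{ij}|$ to $(1+m_j)/2$ and $|v_{ij}|$ to $(1-m_j)/2$ shows that
$$n_i+|b_i|\le1+e_i,\qquad n_i\le1-\omega/2+e_i,$$
for some $e\ge0$ with $\int e\le8P^{1/3}\le\delta/M$. Put $\ell=1+e-n-|b|\ge0$. Then $|b_i|\ge\omega/2-\ell_i$.

Since $F>-1$ and $Q(m)-Q(1)-\Xi\le5$, formula (7) gives $\int\ell\le(\theta_1+8)/M$. Suppose $\omega\ge\delta$. Outside a set of weight at most $4(\theta_1+8)/(M\delta)$, we then have
$$|h_i|/\theta\ge(M\delta/4-1)/(\theta_1+1).$$
So $\int\mathrm{Ent}(r)$ tends to zero as $M\to\infty$. For large $M$ this gives
$$\theta\int\mathrm{Ent}(r)\le\delta,\qquad|\ddot\theta|\int\mathrm{Ent}(r)\le\alpha\|\dot m\|^2.\tag{8}$$
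If $\omega<\delta$, then (8) holds because $\theta=\theta_0\le\delta$ nearby.

Using $\langle r,m\rangle-1\le-\frac12\|m-r\|^2$ in (7), we obtain $G\le2\delta-\frac\alpha2\|m-r\|^2$. As $F>-2\delta$,
$$\frac\alpha2\|m-r\|^2+\Xi(m,r)\le4\delta+\int_A(1-m^2).\tag{9}$$

**Three consequences of (9).**

a) *We have $p(r)<2\tau$.* Otherwise $\Xi\ge6$, which contradicts (9).

b) *If $\|m-r\|_A^2\le2\rho^2$, then $p(m)\le p_1$.* Indeed $\Xi\ge-2\rho^2$, and $\int_A(1-m^2)\le\sqrt{2\tau}+3\rho$ by a). So (9) gives $\|m-r\|^2=O(\rho/\alpha)$. The claim follows from a), since $p$ is Lipschitz.

c) *If $\omega\le2\delta$, then $\|m-r\|<\rho$ and $p(r)<\tau$.* For a sign vector $z$ we have $p(z)\le P_1(z)$. Rounding $m$ therefore gives $p(m)\le P+O(\sqrt\delta)\le\tau/2$. By (2) and a), the points $m$ and $r$ are within $O(\sqrt\tau)$ of codewords $z$ and $z'$.

If $z=z'$, then $\|m-r\|<\rho$ and the first term of $\Xi$ vanishes. If $z\ne z'$, hypothesis i) gives $Q(z-z')=\langle a,1-zz'\rangle\ge\gamma$, so $Q(m-r)\ge0$. In both cases $\Xi\ge0$. Now (9) gives $\|m-r\|^2\le12\delta/\alpha$, which proves c).

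**The Hessian of $F$.** We claim that
$$\ddot F\ge-\alpha\|\dot m\|^2-\Lambda\|\dot m\|_A^2\,\mathbf 1_{p(m)\le p_1}.\tag{10}$$

First let $\omega\le2\delta$. By c), $\Xi(m,r)$ vanishes near the current point. Freeze $r'$ at its optimal value in (7). The resulting function touches $G$ from below, and $n+r'b$ is convex. Hence $\ddot G\ge\ddot\theta\int\mathrm{Ent}(r)$. Then (8), b) and $\ddot Q\ge-2\|\dot m\|_A^2$ give (10).

Now let $\omega>2\delta$, so that $\theta\ge\theta_1$ is locally constant. Since $\ddot n\ge|\ddot b|$,
$$\ddot G\ge M\int(1-|r|)|\ddot b|+\frac1\theta\int(1-r^2)\dot h^2 .$$
Moreover
$$\dot r=(1-r^2)\frac{\dot h}\theta,\qquad\ddot r=(1-r^2)\Big(\frac{M\ddot b}\theta-\frac{2r\dot h^2}{\theta^2}\Big).$$
It follows that $\|\dot r\|^2+\int|\ddot r|\le3\ddot G/\theta$.

Let $\Gamma$ bound the Hessian of $\Xi$ in $(m,r)$ and the supremum norm of its gradient. By Lemma 1, $\Gamma$ is fixed once $\rho$ and $\tau$ are. At fixed $r$, the Hessian of $Q(m)-\Xi(m,r)$ in $m$ is $\nabla^2Q_\rho(m-r)$. The chain rule gives
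$$\ddot F\ge\ddot G+\nabla^2Q_\rho(m-r)[\dot m,\dot m]-\Gamma\Big(2\|\dot m\|\|\dot r\|+\|\dot r\|^2+\int|\ddot r|\Big).$$
For $\theta_1\ge3(\Gamma+\Gamma^2/\alpha)$, the subtracted term is at most $\alpha\|\dot m\|^2+\ddot G$. The middle term vanishes unless $\|m-r\|_A^2\le2\rho^2$. So b) gives (10) again.

Combining (6) and (10), we have $\ddot H+\ddot V\ge-(\Lambda+2)\alpha\|\dot m\|^2$ on the whole cube.

**The gradient.** Let
$$\Pi=\iint\big[u_{ij}^2+v_{ij}^2+2s_im_iu_{ij}v_{ij}+(1-m_j)^2u_{ij}^2+(1+m_j)^2v_{ij}^2\big].$$
For fixed $m$, the integrand is a quadratic form with determinant at least $2$ and trace at most $6$. By Young's inequality,
$$\ddot\Pi\ge\tfrac13(\|\dot u\|^2+\|\dot v\|^2)-C_2\|\dot m\|^2$$
with $C_2$ absolute. Choose a positive dyadic $\alpha'\le\alpha/C_2$. Put $t_0=\tanh(\alpha/\theta_0)$ and
$$\Phi_0=H+V-\frac{\alpha t_0}2\|m\|^2+\alpha'\Pi+M(1-t_0)\langle m,b\rangle.$$
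As $\theta_0\to0$, the Hessian of the last term tends to zero. So $\Phi_0$ satisfies the required Hessian bound.

Consider a point (3) with $m\in\mathcal D$. There $n=1$, $b=0$, $r=t_0m$, $P=0$ and $\nabla P=0$. For small $\theta_0$, the term $\Xi$ vanishes nearby. At the point itself $F=G\ge0$, so $\nabla H=\nabla G+\nabla Q$.

The $m$-component of $\nabla\Phi_0$ is therefore $\alpha t_0m+am-\alpha t_0m=am$. Its $(u_{ij},v_{ij})$-component is
$$2(M+\alpha')\,(u_{ij}+s_im_iv_{ij},\ v_{ij}+s_im_iu_{ij}).$$
This is (4) with $M'=2(M+\alpha')$.

Finally, $\Phi_0$ is computed by a bounded circuit. On the points just considered, each scalar gate has a single argument. The gates $\tanh$ and $\log(2\cosh)$ have arguments $\pm\alpha/\theta_0$, and $(\cdot)_+^3$ has bounded integer arguments. Lemma 1 replaces $\Phi_0$ by a bounded polynomial with the same gradient at these points and an arbitrarily small loss in the Hessian. ∎

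### A.3 Proof of Proposition 5

We first construct lifts of exponential size, and then give a step that reduces the size. The encoding and its test follow proof composition (Arora and Safra, 1998; Arora et al., 1998), in the linear form used for testable codes by Goldreich and Sudan (2006). What must be added is that strong convexity passes from one scale to the next.

**Lifts of size $2^{O(N)}$.** Let $B$ be the character group of $\mathcal C$, with uniform weights of sum one, and let $\pi(z)_b=b(z)$. Each $i\in[N]$ defines a character $e_i$. The uniformly weighted checks $(b,b',bb')$ and $(i,b,be_i)$ make the graph of $\pi$ testable, by Theorem 2 c).

Write a point as $(m,\psi)$, let $(\psi*\psi)_b=\int_{b'}\psi_{b'}\psi_{bb'}$, and put
$$U=17\|\psi-\psi*\psi\|^2+\int_i\big(m_i-(\psi*\psi)_{e_i}\big)^2.$$
This function vanishes on the graph together with its gradient.

In terms of Fourier coefficients, $\|\psi-\psi*\psi\|^2=\sum_z(\hat\psi_z-\hat\psi_z^2)^2$. Its second derivative is at least $\|\dot\psi\|^2$ when every $\hat\psi_z$ is within $1/12$ of $\{0,1\}$. Each entry of $\psi*\psi$ has first and second derivatives bounded by $2\|\dot\psi\|$ and $2\|\dot\psi\|^2$. So the last term of $U$ has second derivative at least $\|\dot m\|^2-16\|\dot\psi\|^2$. Thus hypothesis ii) of Lemma 3 holds with $A=[N]\sqcup B$, for every $\alpha$.

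Given a $\gamma$-stable $a$, extend it by zero and put
$$a'=a-\tfrac\gamma8\mathbf 1_A.\tag{11}$$
As $A$ has weight $2$, hypothesis i) holds for $a'$ with $\gamma/2$. Apply Lemma 3 with $a'$, the sign vector $(s,\pi(s))$, and $C_0\alpha\le\gamma/16$. Then add $\frac\gamma{16}\|\cdot\|_A^2$. The result is strongly convex. It satisfies (5) with the laws given by (3) and (4) for independent uniform signs.

For the reduction step, assume that all codes have $1/16$-lifts with uniform constants. Call these the inner lifts, and let $\lambda\le1$ be their convexity constant. Let $K$ be a large constant, chosen at the end in terms of $\gamma$ and $\lambda$ only.

**Polynomial encoding.** Put $h=\log_2N$, $k=\lceil\log N/\log h\rceil$ and $t=3kh$. Let $\mathbb F$ be the smallest field of characteristic two with
$$|\mathbb F|\ge\max\{C_1t^3,\ 8t(t+K),\ 2^K\}.$$
Then $|\mathbb F|=(\log N)^{O(1)}$ and $|\mathbb F|^{k}=N^{O(1)}$. Fix $\mathbb H\subset\mathbb F$ of cardinality $h$, with Lagrange basis $(L_e)_{e\in\mathbb H}$.

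Embed $[N]$ in $\mathbb H^k$ and pad the codewords, seen over $\mathbb F_2$, with zeros. Take a square parity-check matrix of the padded code. Let $R(\xi,\eta)$ be its interpolating polynomial on $\mathbb H^k\times\mathbb H^k$, with individual degrees less than $h$.

For a tuple $F=(P,P_0,\dots,P_k,P'_0,\dots,P'_k)$ of polynomials on $\mathbb F^{2k}$, consider the identities
$$\begin{gathered}P(\xi,\eta)=P(0,\eta),\qquad P_0=P^2,\qquad P_k=P,\qquad P'_0=RP,\qquad P'_k=0,\\P_l=\sum_{e\in\mathbb H}L_e(\eta_l)\,P_{l-1}|_{\eta_l=e},\qquad P'_l=\sum_{e\in\mathbb H}P'_{l-1}|_{\eta_l=e}\qquad(1\le l\le k).\end{gathered}\tag{12}$$
They are $\mathbb F_2$-linear. The unprimed identities say that $P$ is the interpolant of a Boolean vector on $\mathbb H^k$, with individual degrees less than $h$. The primed ones say that this vector is a codeword. So the solutions are tuples $F_z$ of degree at most $t$, one for each $z\in\mathcal C$.

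At a given point, (12) involves the values of $F$ at no more than $t$ points. A tuple of degree at most $t$ that is not a solution fails (12) at more than half of the points, by the Schwartz–Zippel bound.

Let $\mathrm{Enc}$ be a binary linear encoding of the values of $F$, as in Theorem 2 b). Let $A_1$ index the bits of $\mathrm{Enc}(F_z(\cdot))$ at all points, with uniform weights of sum one. Put $A=[N]\sqcup A_1$. Each coordinate in $A$ is an $\mathbb F_2$-linear function of the value of $F_z$ at one point, which we call its location.

**Local codes.** A random *query* $q$ consists of the following independent choices:

- a uniform point at which to test (12);
- coordinates $i_1,\dots,i_K\in A$, drawn proportionally to their weights;
- one more uniform point;
- a uniform parametrized line.

Interpolate a curve of degree at most $t+K$ through the points read by the test, the $K$ locations and the extra point, at fixed distinct parameters. At every other parameter, the point of the curve is uniform. Let $\Theta$ be a set of $|\mathbb F|/2$ such parameters.

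Consider the pairs $(\varphi,\varphi')$ of univariate tuples, of degrees at most $t(t+K)$ and $t$, such that the values of $\varphi$ at the test parameters pass the test. The code $\mathcal C_q$ encodes such a pair in three parts.

- Its first quarter lists $\mathrm{Enc}(\varphi(\cdot))$ on $\Theta$, twice.
- Its second quarter lists $\mathrm{Enc}(\varphi'(\cdot))$ on $\mathbb F$.
- Its second half lists, with equal repetitions, the $2^K$ parities of the bits that $\varphi$ assigns to $i_1,\dots,i_K$.

Its length is a power of two and is $(\log N)^{O(1)}$. A nonzero $\varphi$ or $\varphi'$ is nonzero at half of the listed parameters or more. Hence the indicator $a_q$ of the first half is $1/16$-stable.

Add new coordinates $\Psi=\{(q,S):S\subseteq[K]\}$, with weights $2^{-K}\Pr(q)$. In the encoding of $z$, coordinate $(q,S)$ holds the product of the signs at the $i_j$ with $j\in S$. Read the first half of $\mathcal C_q$ in $A_1$, along the curve and the line, and read its second half in $\Psi$. On average over $q$, this uses exactly half the weight of each coordinate of $A_1\sqcup\Psi$. Restricting $F_z$ gives a homomorphism $z\mapsto z_q\in\mathcal C_q$.

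Take an inner lift of each $\mathcal C_q$, and multiply the weights of its sets $B_q$ and $G_q$ by $\Pr(q)$. Put
$$B=A_1\sqcup\Psi\sqcup\bigsqcup_qB_q,$$
and complete $\pi(z)$ by $\pi_q(z_q)$ on $B_q$. Let $\mathcal D$ be the graph of $\pi$.

**Testability.** Use the inner checks of a random query, together with the checks $(i_j,(q,S),(q,S\triangle\{j\}))$ for random $q,S,j$. Their marginals are bounded as required.

Suppose a sign vector violates checks of weight $\epsilon$. We may assume that $\epsilon$ is small. By inner testability, its restriction to query $q$ is close to the lifted encoding of some pair $(\varphi_q,\varphi'_q)$, with average error $O(\epsilon)$.

Decode each block of $A_1$ to a nearest symbol. The resulting function agrees with $\varphi_q$ along the curve and with $\varphi'_q$ along the line, up to an average error $O(\epsilon)$. By Theorem 2 d), it is within $O(\epsilon)$ of a tuple $F$ of degree at most $t$.

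Distinct univariate tuples of the allowed degrees disagree at half of the listed parameters or more. Hence $\varphi_q$ and $\varphi'_q$ are the restrictions of $F$, except with probability $O(\epsilon)$. So $F$ passes (12) at most points, and $F=F_z$ for some $z\in\mathcal C$.

The sign vector therefore differs from $\pi(z)$ on a subset of $B$ of weight $O(\epsilon)$. The additional checks show that it differs from $z$ on a subset of $[N]$ of weight $O(\epsilon)$. Thus $\mathcal D$ is testable.

**Curvature on $A$.** In this paragraph, write $m$ and $\psi$ for the coordinates in $A$ and $\Psi$. Let $\mathbb E$ average over $q,S,j$. Abbreviate $m_j=m_{i_j}$, $\psi=\psi_{q,S}$ and $\psi^j=\psi_{q,S\triangle\{j\}}$. Put
$$U_0=\tfrac12(\mathbb Em_j^2-1)+\mathbb E[\psi^2-m_j\psi\psi^j]+\tfrac12(\mathbb Em_j^2-1)(\mathbb E\psi^2-1).$$
This function vanishes on $\mathcal D$ together with its gradient. Differentiating twice gives
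$$\ddot U_0=\mathbb E\dot m_j^2+2\mathbb E[\dot\psi^2-m_j\dot\psi\dot\psi^j]-4\mathbb E[\dot\psi Z]+(\mathbb E\psi^2-1)\mathbb E\dot m_j^2+(\mathbb Em_j^2-1)\mathbb E\dot\psi^2,$$
where
$$Z=\psi\Big(\frac1K\sum_jm_j\dot m_j-\mathbb E[m_j\dot m_j]\Big)+\frac1K\sum_j\dot m_j(\psi^j-m_j\psi).$$
The second term of $\ddot U_0$ is nonnegative, since $|m_j|\le1$.

To bound $Z$, normalize $\mathbb E\dot m_j^2=1$. The $i_j$ are independent, so the first part of $Z$ has $L^2$ norm at most $K^{-1/2}$. For the second part, write $|\dot m_j|\le\sqrt K+y_j$ with $y_j=|\dot m_j|\mathbf 1_{|\dot m_j|>\sqrt K}$. Then $\mathbb Ey_j\le K^{-1/2}$, and $K^{-1}\sum_jy_j$ has $L^2$ norm at most $2K^{-1/2}$. Therefore
$$(\mathbb EZ^2)^{1/2}\le5K^{-1/2}+\sqrt K\,\big(\mathbb E(\psi^j-m_j\psi)^2\big)^{1/2}.$$
This is at most $6K^{-1/2}$ within a small constant distance of $\mathcal D$. Shrinking that distance to control the last two terms of $\ddot U_0$, we get
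$$\ddot U_0\ge\mathbb E\dot m_j^2-13K^{-1/2}(\mathbb E\dot m_j^2+\mathbb E\dot\psi^2).$$
Since $2\mathbb E\dot m_j^2=\|\dot m\|_A^2$, the function $U=2U_0$ satisfies hypothesis ii) with $\alpha=26K^{-1/2}$.

**The potential.** From now on $m$ denotes all the coordinates in $[N]\sqcup B$. Let $s\in\mathcal C$ and a $\gamma$-stable $a$ be given. Apply Lemma 3 to $\mathcal D$, with the vector (11) and the sign vector $(s,\pi(s))$. This gives a polynomial $\Phi_0$ and an outer selector.

Let $\Phi_q$ be the inner polynomial for $a_q$ and $s_q$. Let $m_q$ be the local word read by $q$. Put
$$W=\mathbb E_q\Big[\Phi_q-\frac12\int a_qm_q^2\Big],\qquad\Phi=\Phi_0+\frac\gamma{16}\|m\|_A^2+\frac\gamma{16}W.$$
These are bounded polynomials, since on average the queries use at most the weight of each coordinate.

Let $O$ be the union of $\Psi$ and of all $B_q$ and $G_q$. Strong convexity of the $\Phi_q$ gives $\ddot W\ge\frac\lambda2\|\dot x\|_O^2-\|\dot m\|_A^2$. Hence
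$$\ddot\Phi\ge\frac\gamma{16}\|\dot m\|_A^2+\frac{\gamma\lambda}{32}\|\dot x\|_O^2+\lambda'(\|\dot u\|^2+\|\dot v\|^2)-C_0\alpha\|\dot m\|^2 .$$
Choose $K$ so that $C_0\alpha\le\gamma\lambda/64$. There is no circularity: $C_0$ is absolute, and $\lambda$ is the same for all inner codes. Thus $\Phi$ is strongly convex.

Let $\mu_z$ be the product of the outer law (3) and the inner laws $\mu_{z_q}$. Let $\nu_w$ be the product of the outer law (4) with $sm=(w,\pi(w))$ and the inner laws $\nu_{w_q}$ dilated by $\gamma/16$. At the sampled points, the gradient of $W$ vanishes in the coordinates $[N]\sqcup B$. Since $(sz)_q=s_qz_q$, property (5) follows.

**Size.** All denominators are powers of two up to a fixed factor, so a common denominator is of the order of the largest one. If the inner lifts have size at most $\mathfrak s(\cdot)$, the new lift has size at most $N^{O(1)}\,\mathfrak s((\log N)^{O(1)})^2$. The square comes from the outer selector.

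Starting from $2^{O(N)}$, one step gives $2^{(\log N)^{O(1)}}$. A second step gives $N^{O(1)}2^{(\log\log N)^{O(1)}}=N^{O(1)}$. The lift is built by enumeration, interpolation and linear algebra, and sampling only requires independent signs. All of this takes polynomial time. ∎

## B Proofs from Section 4

We prove Theorem 9. We combine mirror descent with the stability argument for the semi-dual used by Hütter and Rigollet (2021) and Muzellec et al. (2021).

Let $\mathcal F$ be the convex set of polynomials that vanish at zero and satisfy Assumption 1 a). Their coefficients lie in an $\ell^1$ ball of radius $\kappa d$, in dimension $d^{O(1)}$. Bounding row sums gives a constant $C\ge1$ such that, for $f\in\mathcal F$ and $x,x'\in2X$,
$$\|\nabla^2f(x)\|_{\rm op}\le C,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|_{\rm op}\le C\|x-x'\|_\infty .$$
Put $h=1/\lceil4C\kappa\rceil$ and $X'=(1+h)X$. Then $f_*$ is convex on $X'$.

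**a)** Let $\mathcal K$ be the set of $f\in\mathcal F$ with $\nabla^2f\succeq\kappa^{-1}I$ on the grid $h\mathbb Z^d\cap X$. It contains $f_*$, it is defined by $2^{O(d)}$ convex constraints, and its members are convex on $X'$.

Run online mirror descent on $\mathcal K$. At step $t$, draw $x_t\sim\mu$ and $y_t\sim\nu$. Let $x'_t$ maximize $y_t\cdot x-f_t(x)$ on $X'$, and use the linear loss $\ell_t(f)=f(x_t)-f(x'_t)$. Its coefficients are bounded. The regret bound for a convex subset of an $\ell^1$ ball (Shalev-Shwartz, 2012) gives
$$\sum_{t\le n}\ell_t(f_t-f_*)=O\big(d\sqrt{n\log d}\big).$$

Given the past, $\ell_t$ is a function of $x_t$ plus a function of $y_t$. So we may compute its expectation under the coupling $y=T(x)$. Under this coupling,
$$\ell_t(f_t-f_*)=\big[y\cdot(x'-x)-f_t(x')+f_t(x)\big]+\big[f_*(x')-f_*(x)-y\cdot(x'-x)\big].$$
The second bracket is nonnegative by convexity. For the first, compare $x'$ with the point $x+\eta(y-\nabla f_t(x))$, where $\eta=h/(4\kappa)$. This point is within $h/2$ of $x$ in supremum norm, so it lies in $X'$. The first bracket is therefore at least $\frac\eta2\|y-\nabla f_t(x)\|_2^2$. Jensen's inequality gives the claim for $\hat T=\frac1n\sum_t\nabla f_t$.

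**b)** Run the same method on $\mathcal F$, but maximize over $\{x\in X':\nabla^2f_t(x)\succeq0\}$, taking $x'_t=0$ if this set is empty. The Hessian of a cubic is affine. So this set is convex, $f_t$ is convex on it, and the step is a convex program of polynomial size.

If $\nabla^2f_t(x)\succeq I/(2\kappa)$, the comparison point lies in this set with a margin, and the argument of a) applies. Otherwise the first bracket is still at least $-O(d)$. To compensate, whenever $\nabla^2f_t(x_t)$ has a unit eigenvector $e$ with eigenvalue below $1/(2\kappa)$, add $-C'd\,e^\top\nabla^2f(x_t)e$ to $\ell_t(f)$.

At $f_t-f_*$ this term is at least $C'd/(2\kappa)$. Since $\|y-\nabla f_t(x)\|_2^2=O(d)$, a large constant $C'$ restores the lower bound of a). The coefficients of the losses are now $O(d)$, which multiplies the regret by $d$.

In both parts it suffices to solve the convex programs to inverse-polynomial accuracy. This gives the stated running times. ∎
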